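# 1-bit LAMB Revisited: A Short Convergence Proof with Adaptive Layerwise Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

By compressing its momentum with error compensation, 1-bit LAMB trains large models with little communication. Its convergence theorem (Li et al., 2021) is derived through a change of variables, an expansion of the momentum over its history, and a lemma on convolved sequences. We give a short proof that needs none of these: momentum and compression error form one backlog, which the triangle inequality controls.

We also find that the theorem is false as printed. The preconditioner is scaled incorrectly, and varying learning rates create an error floor. We prove the correctly scaled bound, with constants at least as good, plus an explicit floor that vanishes for a constant learning rate. The proof covers the actual layerwise adaptive algorithm and recovers the published $O(1/\sqrt{nT})$ corollary. For the scalar rates of the original analysis, rescaling the momentum along with the error removes the floor.

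## 1 Introduction

Large batches and compressed messages are two ways to lower the communication cost of distributed training. **1-bit LAMB** (Li et al., 2021) uses both. After a warmup with LAMB (You et al., 2020), it freezes a diagonal preconditioner and runs error-compensated momentum SGD with adaptive layerwise learning rates. Its main theorem bounds the gradients in this second stage for rates in an interval $[\gamma_{\min},\gamma_{\max}]$.

However, no proof can establish that statement verbatim. One-dimensional convex examples violate it, including one that uses the algorithm's own learning rate rule (Section 3). We therefore prove a corrected statement, and justify the corrections by counterexamples.

The proof has three steps (Section 5). We rewrite the update as a recursion for one backlog vector, take norms in that recursion, and apply the descent inequality. It uses only smoothness and elementary norm inequalities. The original analysis treats one scalar rate, chosen before the gradient is sampled. Here each coordinate may have its own rate, which may depend on the current gradient.

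## 2 Related Work and Background

Error compensation goes back to **1-bit SGD** (Seide et al., 2014). The usual analysis follows a virtual iterate from which the stored error has been subtracted (Stich and Karimireddy, 2019). A similar device handles momentum (Yang et al., 2016). Zheng et al. (2019) rescale the stored error when the learning rate changes, and Goyal et al. (2017) discuss the analogous factor for momentum.

The closest proofs are those for **APMSqueeze** and **1-bit Adam** (Tang et al., 2020; 2021a), which Li et al. follow. They treat a constant rate, and they combine momentum and error in one virtual iterate. We take that idea from them, but do not need their change of variables, momentum expansion or sequence lemma.

Among later analyses, **ErrorCompensatedX** (Tang et al., 2021b) uses two auxiliary momentum sequences and smoothness of each sample loss. **0/1 Adam** (Lu et al., 2022) assumes bounded gradients. Moayedikia (2026) records the virtual iterate identity for the rescaled recursion of our Theorem 2, and derives rates under bounded gradients.

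For bounded adaptive rates without compression, Barakat and Bianchi (2020) obtain an error floor by a Lyapunov argument. Their floor does not vanish as the interval of rates shrinks. Our Lemma 1 adapts the descent inequality for biased SGD (Ajalloeian and Stich, 2020). Measuring an uncertain gain from the midpoint of its range is a classical idea in control theory (Zames, 1966). Our first counterexample combines the skewed noise of Reddi et al. (2018) with the Huber loss example of Ajalloeian and Stich.

## 3 Motivation and Insights

In the notation of Sections 4 and 5, Theorem 1 of Li et al. asserts

$$
\begin{aligned}
&\Big(1-\gamma_{\max}LV_{\max}-\frac{8\gamma_{\max}^3L^2}{(1-\beta)^2\gamma_{\min}}\Big)\sum_{t=0}^{T}\mathbb E\|\nabla f(x_t)\|^2\\
&\le \frac{2(\mathbb Ef(x_1)-f^*)}{\gamma_{\min}}
+\frac{24\gamma_{\max}^3L^2V_{\max}^3\epsilon^2T}{(1-\beta)^2\gamma_{\min}}
+\frac{LV_{\max}\gamma_{\max}^2\sigma^2T}{n\gamma_{\min}}
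+\frac{8\gamma_{\max}^3L^2V_{\max}^2\sigma^2T}{n(1-\beta)^2\gamma_{\min}}.
\end{aligned}\tag{1}
$$

Here $V$ is the preconditioner, $\sigma$ bounds the gradient noise, and $\epsilon$ bounds the compression error. We write $\kappa=\gamma_{\max}/\gamma_{\min}$.

### 3.1 Varying learning rates create an error floor

For fixed $\kappa$ and small rates, (1) would make the long-run average squared gradient $O(\gamma_{\min})$. This fails (proof in Appendix A.1).

**Proposition 1.** *Fix $\beta\in(0,1)$ and $\kappa\in(1,3/2]$. In each setting below there are a convex instance with $d=n=L=V=1$ and a constant $q>0$ such that $\mathbb E f'(x_t)^2\to q^2$ for every $\gamma_{\min}>0$.*

*(a) $\sigma=1$ and $\epsilon=0$. The rates follow the rule of 1-bit LAMB, with or without a one-step delay. Here $q=\beta(1-\beta)(\kappa-1)/5$.*

*(b) $\sigma=0$ and $\epsilon=1$. The rates are deterministic, and the errors are rescaled as in the original analysis.*

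The gap is in Lemma 2 of Li et al. When the virtual iterate is differenced there, $\gamma_{t+1}m_{t+1}-\gamma_tm_t$ is replaced by $\gamma_t(m_{t+1}-m_t)$.

### 3.2 The preconditioner must appear in the norm

Even for a constant rate, the gradient in (1) must be measured in the norm weighted by $V$. The last term of the left coefficient then needs a factor $V_{\max}^2$, and the variance terms need one more factor $V_{\max}$ (examples in Appendix A.2). None of this matters when $V=I$.

### 3.3 One recursion controls momentum, compression and learning rates

Momentum is itself a form of error compensation. At each step, the new gradient joins a backlog of gradients not yet applied. A fraction $1-\beta$ of the total is applied, and a fraction $\beta$ is kept. Compression only moves a bounded vector from one part to the other.

This recursion bounds the backlog. It also shows that, in mean square over the run, the momentum exceeds the gradient only by noise and compression terms. Every rate differs from the midpoint of its interval by a relative amount below one. The variation of the rates is therefore a bias that the descent inequality can absorb.

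## 4 1-bit LAMB Algorithm

**Problem setting.** There are $n$ workers minimizing
$$f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi),\qquad x\in\mathbb R^d,$$
with $f^*=\inf f>-\infty$. As in the original proof, the warmup serves only to supply a starting point $x_0$ and the frozen quantities. Time $0$ is the start of compression, and the momentum and error buffers start at zero.

**Notations and definitions.**

- $V=\operatorname{diag}(1/\sqrt{v_{T_w}})$ is built from the frozen variance, and $V_{\max}$ is its largest entry.
- $\langle a,b\rangle_V=a^\top Vb$ and $\|a\|_V^2=\langle a,a\rangle_V$.
- $\mathcal F_t$ is the history before the samples of step $t$ are drawn.
- $g_t=\frac1n\sum_i g_t^{(i)}$ is the average stochastic gradient at $x_t$, and $\nu_t=g_t-\nabla f(x_t)$ is its noise.
- $\beta\in[0,1)$ is the momentum parameter, and $\Delta=f(x_0)-f^*$.

With a compressor $\mathcal C_\omega$, one step of the algorithm is

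$$
\begin{aligned}
\hat m_t^{(i)}&=\mathcal C_\omega\big[\beta m_{t-1}+(1-\beta)g_t^{(i)}+\alpha_t\delta_{t-1}^{(i)}\big],\\
m_t&=\mathcal C_\omega\Big[\tfrac1n\textstyle\sum_i\hat m_t^{(i)}+\alpha_t\bar\delta_{t-1}\Big],\\
x_{t+1}&=x_t-V\Gamma_tm_t.
\end{aligned}\tag{2}
$$

Each error $\delta_t^{(i)}$ or $\bar\delta_t$ is the input of the corresponding compressor minus its output. The total error is $\delta_t=\bar\delta_t+\frac1n\sum_i\delta_t^{(i)}$.

We allow any diagonal $\Gamma_t$ with entries in $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, and any $\alpha_t\in[1/\kappa,\kappa]$. Both may depend on the past and on the current samples. This includes both versions in Li et al.:

- Their Algorithm 1 has $\alpha_t=1$ and layerwise rates.
- Their analysis has $\alpha_t=\gamma_{t-1}/\gamma_t$ and $\Gamma_t=\gamma_tI$, with the scaling coefficient delayed by one step.

## 5 Theoretical Analysis

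We state the assumptions and results first. The updating form and the proofs follow.

**Assumption 1.** *For all $x,y$ and $t$:*

1. ***Lipschitzian gradient:*** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
2. ***Bounded variance:*** $\mathbb E[\nu_t\mid\mathcal F_t]=0$ *and* $\mathbb E\|\nu_t\|^2\le\sigma^2/n$.
3. ***Bounded compression error:*** $\mathbb E\|\delta_t\|^2\le\epsilon^2$.

These are the hypotheses under which Li et al. carry out their proof. Condition 2 follows from their per-worker variance bound by independent sampling. Their Assumption 1 states condition 3 with first moments over $\omega$, which implies our version for a deterministic compressor such as 1-bit compression. For randomized compressors a first moment cannot suffice: if $f(x)=x^2/2$ and $\delta_0$ has infinite variance, then $\mathbb Ef'(x_1)^2=\infty$.

**Theorem 1.** *Under Assumption 1, the iterates (2) satisfy*

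$$
(1-K)\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_V^2
\le\frac{2\Delta}{\gamma_{\min}}
+V_{\max}T\Big(K\epsilon^2+\frac{LV_{\max}\gamma_{\max}^2\sigma^2}{n\gamma_{\min}}+\frac{K\sigma^2}{n}+\Phi\Big),\tag{3}
$$

*where*

$$
K=\frac{8\gamma_{\max}^3L^2V_{\max}^2}{(1-\beta)^2\gamma_{\min}},\qquad
\Phi=(\kappa-1)^2\Big(\frac{\sigma}{2\sqrt n}+\frac{(\kappa+2)\epsilon}{1-\beta}\Big)^2.
$$

Apart from $\Phi$, this is (1) with the scaling of Section 3.2 and with $T$ steps counted from $x_0$. It is slightly stronger: the term $-\gamma_{\max}LV_{\max}$ is gone, and $24$ has become $8$.

The floor $\Phi$ is zero for a constant rate. For fixed $\beta\in(0,1)$, Proposition 1(a) shows that its noise part has the right order $(\kappa-1)^2\sigma^2$ as $\kappa\to1$. We do not claim that its compression part is sharp.

The floor also disappears for varying scalar rates if the momentum is rescaled along with the error.

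**Theorem 2.** *Let $\Gamma_t=\gamma_tI$ with $\gamma_t$ being $\mathcal F_t$-measurable, and let $\alpha_t=\gamma_{t-1}/\gamma_t$, where $\gamma_{-1}=\gamma_0$. Replace $\beta m_{t-1}$ in (2) by $\alpha_t\beta m_{t-1}$. Then, under Assumption 1, (3) holds with $\Phi=0$.*

**Corollary 1.** *In Theorem 1, let $\kappa\le16$ and*
$$\gamma_{\max}=\frac{1-\beta}{16LV_{\max}+\sigma\sqrt{T/n}+T^{1/3}\epsilon^{2/3}}.$$
*Then, up to a factor depending only on $\Delta,\beta,L$ and $V_{\max}$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_V^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T+\Phi.
$$

The case $\kappa=1$ is the linear speedup corollary of Li et al.

### 5.1 Proof of the updating form

Writing each compressor's output as its input minus its error gives
$$m_t=\beta m_{t-1}+(1-\beta)g_t+\alpha_t\delta_{t-1}-\delta_t.$$
Define the backlog and the effect of error rescaling by
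$$e_t=\frac{\beta m_{t-1}+\delta_{t-1}}{1-\beta},\qquad \zeta_t=\frac{(\alpha_t-1)\delta_{t-1}}{1-\beta}.$$
Then $e_0=0$, and substitution gives the split described in Section 3.3:

$$
m_t=(1-\beta)(e_t+g_t+\zeta_t)-\delta_t,\qquad
e_{t+1}=\beta(e_t+g_t+\zeta_t)+\delta_t.\tag{4}
$$

### 5.2 Proof of Theorem 1

Put $\ell=LV_{\max}$. Since $\|Vs\|^2\le V_{\max}\|s\|_V^2$ and $\|s\|_V^2\le V_{\max}\|s\|^2$, smoothness gives

$$
f(z-Vs)\le f(z)-\langle\nabla f(z),s\rangle_V+\tfrac\ell2\|s\|_V^2,\qquad
\|\nabla f(z-Vs)-\nabla f(z)\|_V\le\ell\|s\|_V.\tag{5}
$$

All iterates are square integrable by induction, so the expectations below are finite. Sums run over $0\le t<T$.

**Lemma 1.** *Let $u_t,b_t$ be square integrable with $u_0=0$. Let $u_t$ and $\eta_t\in(0,1/(2\ell)]$ be $\mathcal F_t$-measurable. If $y_t=x_t-Vu_t$ satisfies $y_{t+1}=y_t-\eta_tV(g_t+b_t)$, then*

$$
\sum_t\mathbb E\,\eta_t\big(\|\nabla f(x_t)\|_V^2-\|b_t\|_V^2\big)
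\le2\Delta+\sum_t\mathbb E\big(\ell\eta_t^2\|\nu_t\|_V^2+2\ell^2\eta_t\|u_t+\eta_t\nu_t\|_V^2\big).
$$

*Proof.* Apply the noise first, moving to $z=y_t-\eta_tV\nu_t$. The linear term in (5) has mean zero, so
$$2\,\mathbb E[f(z)-f(y_t)]\le\ell\,\mathbb E\,\eta_t^2\|\nu_t\|_V^2.$$
Now $y_{t+1}=z-\eta_tVa$ with $a=\nabla f(x_t)+b_t$, and $z=x_t-V(u_t+\eta_t\nu_t)$. By (5) and Young's inequality, on every sample path,

$$
\begin{aligned}
\frac2{\eta_t}\big[f(y_{t+1})-f(z)\big]
&\le-2\langle\nabla f(z),a\rangle_V+\tfrac12\|a\|_V^2\\
&\le-2\langle\nabla f(x_t),a\rangle_V+\|a\|_V^2+2\ell^2\|u_t+\eta_t\nu_t\|_V^2\\
&=\|b_t\|_V^2-\|\nabla f(x_t)\|_V^2+2\ell^2\|u_t+\eta_t\nu_t\|_V^2.
\end{aligned}
$$

Multiply by $\eta_t$, take expectations, add the first estimate and telescope. ∎

*Proof of Theorem 1.* We may assume $K<1$, which implies $\ell\gamma_{\max}\le1/2$. For a random sequence, use the norm
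$$[\![a]\!]=\Big(\sum_t\mathbb E\|a_t\|_V^2\Big)^{1/2}.$$
Put $G=[\![\nabla f(x)]\!]$. The norms of $\nu$, $\delta$ and $\zeta$ are at most, respectively,
$$S=\sigma\sqrt{V_{\max}T/n},\qquad D=\epsilon\sqrt{V_{\max}T},\qquad Z=\frac{(\kappa-1)D}{1-\beta}.$$

**Step 1: add the two equations in (4).** This gives $e_{t+1}-e_t=g_t+\zeta_t-m_t$. Let $\eta=(\gamma_{\max}+\gamma_{\min})/2$. Then $y_t=x_t-\eta Ve_t$ satisfies
$$y_{t+1}=y_t-\eta V(g_t+b_t),\qquad b_t=(\Gamma_t/\eta-I)m_t+\zeta_t.$$
The entries of the diagonal matrix $\Gamma_t/\eta-I$ are at most $\rho=\frac{\kappa-1}{\kappa+1}$ in absolute value, and $\eta(1-\rho)=\gamma_{\min}$.

**Step 2: take norms in (4).** Since $e_0=0$, the triangle inequality gives $[\![e]\!]\le\beta([\![e]\!]+G+S+Z)+D$. Hence

$$
(1-\beta)[\![e+\nu]\!]\le G+S+Z+D,\qquad [\![m]\!]\le G+S+Z+2D.\tag{6}
$$

With $N=(\kappa-1)(S/2+D)+\kappa Z$, the second bound gives $[\![b]\!]\le\rho[\![m]\!]+Z\le\rho G+(1-\rho)N$. By convexity,

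$$[\![b]\!]^2\le\rho G^2+(1-\rho)N^2.\tag{7}$$

**Step 3: descend.** Apply Lemma 1 with $\eta_t=\eta$ and $u_t=\eta e_t$. By (7), its left side is at least $\gamma_{\min}(G^2-N^2)$. Bounding its right side by (6) and $\eta\le\gamma_{\max}$ gives

$$
G^2\le\frac{2\Delta+\ell\gamma_{\max}^2S^2}{\gamma_{\min}}+\frac K4(G+S+Z+D)^2+N^2.\tag{8}
$$

By Cauchy–Schwarz, the middle term is at most $K(G^2+S^2+Z^2+D^2)$. Finally, $KZ^2+N^2\le(Z+N)^2\le V_{\max}T\Phi$. This is (3). ∎

For a constant rate, $\zeta$, $b$, $Z$ and $N$ all vanish, and no bound on the momentum is needed.

### 5.3 Proof of Theorem 2

Again assume $K<1$. With $u_t=\gamma_{t-1}e_t$, the split (4) becomes
$$\gamma_tm_t=(1-\beta)(u_t+\gamma_tg_t)-\gamma_t\delta_t,\qquad u_{t+1}=\beta(u_t+\gamma_tg_t)+\gamma_t\delta_t.$$
Adding these shows that Lemma 1 applies with $\eta_t=\gamma_t$ and $b_t=0$. Taking norms in the second equation gives
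$$(1-\beta)\,[\![(u_t+\gamma_t\nu_t)_t]\!]\le\gamma_{\max}(G+S+D).$$
The lemma therefore gives (8) with $Z=N=0$, and hence (3) with $\Phi=0$. ∎

### 5.4 Proof of Corollary 1

Let $Q$ be the denominator of $\gamma_{\max}$. Since $Q\ge16\ell$ and $\kappa\le16$, we have $K=8\kappa\ell^2/Q^2\le8\ell/Q\le1/2$. Dividing (3) by $T$ bounds the average by a constant times
$$\frac QT+\frac{\epsilon^2}{Q^2}+\frac{\sigma^2}{nQ}+\Phi.$$
Expand $Q$ in the first term. Use $Q\ge T^{1/3}\epsilon^{2/3}$ in the second and $Q\ge\sigma\sqrt{T/n}$ in the third. ∎

## 6 Conclusion

Treating momentum and compression error as one backlog reduces the analysis of 1-bit LAMB to a triangle inequality and a descent inequality. The published bound, correctly scaled, holds for a constant rate. It also holds for varying scalar rates once the momentum is rescaled. For the original adaptive algorithm it holds with an additional floor, which cannot be removed in general.

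## A Appendix

These examples explain why (1) needs correction. The proofs in Section 5 do not use them.

### A.1 Proof of Proposition 1 in Section 3.1

Let $f$ be the Huber function with $f(0)=0$ and $f'(x)=\operatorname{clip}(x,-q,q)$. Start at $x_0=0$, and write the rate as $\gamma_{\min}s_t$ with $s_t\in[1,\kappa]$. The part of the momentum due to noise and compression is
$$w_t=\beta w_{t-1}+(1-\beta)\nu_t+\alpha_t\delta_{t-1}-\delta_t,\qquad w_{-1}=0.$$
Since $|f'|\le q$, we have $|m_t-w_t|\le q$. Therefore
$$\frac{x_T}{\gamma_{\min}T}\ge-\frac1T\sum_{t<T}s_tw_t-\kappa q.$$
It suffices to show that $\frac1T\sum_{t<T}s_tw_t\to-\mu$ in probability for some $\mu\ge2q$. Then $\Pr(x_T\ge q)\to1$ because $\kappa<2$, and so $\mathbb Ef'(x_T)^2\to q^2$.

**(a)** Use no compression. Let the $\nu_t$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean $0$ and variance $1$.

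With frozen variance $1$, the rule of 1-bit LAMB computes $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. It obtains the scaling ratio $r_t$ by clipping $1/v_t$, first to $[(1-r_{\rm threshold})r_{t-1},(1+r_{\rm threshold})r_{t-1}]$ and then to $[r_{\min},r_{\max}]$. Choose
$$v_{-1}=r_{-1}=1,\qquad\beta_2=\tfrac1{20},\qquad r_{\rm threshold}=\tfrac12,\qquad[r_{\min},r_{\max}]=[1,\kappa].$$
The first interval always contains the second, so $r_t=\operatorname{clip}(1/v_t,1,\kappa)$.

As $q\le1/40$, we have $g_t^2\in[3,5]$ when $\nu_t=2$, and $g_t^2\le1/3$ otherwise. Thus $v_t\le5$ always. In the first case $v_t>1$, so $r_t=1$. In the second case $v_t\le\frac14+\frac13<\frac23$, so $r_t=\kappa$.

Hence $r_t$ is a function of $\nu_t$ alone, and $\mathbb E[r_t\nu_t]=-\frac25(\kappa-1)$. Let $s_t=r_{t-j}$, with delay $j\in\{0,1\}$. For $t\ge1$, independence gives
$$\mathbb E[s_tw_t]=-\tfrac25\beta^j(1-\beta)(\kappa-1)\le-2q.$$

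The variables $s_tw_t$ are uniformly bounded. For $k<t-1$, the variable $s_t(w_t-\beta^{t-k}w_k)$ is independent of $s_kw_k$, so $\operatorname{Cov}(s_tw_t,s_kw_k)=O(\beta^{t-k})$. Chebyshev's inequality gives the required convergence.

**(b)** Use exact gradients and $\mathcal C[z]=z+\frac12$ on both worker and server, so that $\delta_t=-1$ for $t\ge0$. Let $s_t=1$ for even $t$ and $s_t=\kappa$ for odd $t$, with $\alpha_t=s_{t-1}/s_t$.

For $t\ge1$ we have $w_t=\beta w_{t-1}+1-\alpha_t$. The even and odd subsequences converge to
$$
w_{\rm even}=\frac{(1-\kappa)+\beta(1-1/\kappa)}{1-\beta^2},\qquad
w_{\rm odd}=\frac{(1-1/\kappa)+\beta(1-\kappa)}{1-\beta^2}.
$$
Thus
$$\mu=-\frac{w_{\rm even}+\kappa w_{\rm odd}}2=\frac{\beta(\kappa-1)(\kappa-1/\kappa)}{2(1-\beta^2)}>0,$$
and we take $q=\mu/2$. ∎

### A.2 Examples for the scaling in Section 3.2

Take $f(x)=x^2/2$, $x_0=1$, $n=1$, no compression, a scalar $V$ and a constant rate $\gamma$.

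First let $\beta=\sigma=0$, $\gamma=1/8$ and $V\to0$. Each $x_t$ tends to $1$, so (1) becomes $\frac78(T+1)\le8$, which is false for $T\ge9$. The unweighted norm therefore cannot be kept.

Next put the weighted norm in (1) and change nothing else. With $\gamma=1/(2V)$, the iterates do not depend on $V$. Dividing by $V$ and letting $V\to\infty$ gives
$$\sum_{t=0}^T\mathbb Ex_t^2\le4\,\mathbb Ex_1^2\qquad\text{for all }T,\beta,\sigma.$$

- For $\sigma=0$ and $\beta\to1$, this reads $T+1\le4$. So the left coefficient must change.
- For $\beta=0$ and independent noise of variance $1$, every term on the left is at least $1/4$, and the inequality fails for large $T$. So the variance terms must change.

The powers in (3) make the inequality invariant under $(V,\Gamma_t)\mapsto(cV,\Gamma_t/c)$, which leaves the iterates unchanged.
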